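\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{An Area Proof for Submodular Cost Submodular Cover\\ with an Approximate Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crawford, Kuhnle and Thai bounded the cost of the greedy algorithm for Submodular Cost Submodular Cover when the benefit function is known only up to an additive error. We give a short, self-contained proof of their theorem. Each greedy step is drawn as a rectangle whose area is proportional to its cost. The rectangles are disjoint and lie under an explicit curve, and the area under the curve gives the bound. The resulting ratio is smaller than the original one and holds under a weaker hypothesis. The same rectangles also give a stronger form of their second theorem.
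\end{abstract}

\section{Introduction}
Many covering problems ask for a cheap set of sufficient benefit, where both cost and benefit have diminishing returns. For a function $g$ on the subsets of a finite set $S$, write $\Delta g(X,x)=g(X\cup\{x\})-g(X)$. We call $g$ monotone submodular if
\[
  \Delta g(X,x)\ \geq\ \Delta g(Y,x)\ \geq\ 0
  \qquad\text{whenever } X\subseteq Y\subseteq S \text{ and } x\in S.
\]
The following problem is due to \citet{wan2010}, and to \citet{wolsey1982} for additive costs.

\paragraph{Submodular Cost Submodular Cover (SCSC)}
An instance consists of a set $S$ of $n$ elements, monotone submodular functions $f,c:2^S\to\mathbb{R}_{\geq0}$, and a threshold $0\leq\tau\leq f(S)$. Both functions vanish on $\emptyset$, and $c$ is positive on all other sets. The task is to minimize $c(X)$ subject to $f(X)\geq\tau$.

\medskip
\citet{crawford2019} considered the situation in which $f$ cannot be evaluated. The greedy algorithm is then run on a surrogate $F$ with $|F-f|\leq\epsilon$, which need not be monotone or submodular. Their main theorem says that the logarithmic guarantee survives, provided every greedy step gains enough compared with $\epsilon$. The purpose of this note is to prove that theorem more simply.

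\subsection{Our Contributions}
We prove the main theorem of \citet{crawford2019} in a stronger form (Theorem \ref{thm:one}). The proof consists of one inequality for the oracle error and one comparison of areas. It relies on no earlier analysis of the greedy algorithm.

The original proof is a charging argument, which needs the cost paid per unit of benefit to be nondecreasing over time. Oracle error destroys this property. The proof therefore introduces a second sequence of elements that does have it, and transfers the greedy cost to that sequence. It then sums by parts twice, estimates a boundary term, and bounds the charge of each optimal element. A comparison of areas does not need the prices to be in any order, so all of these steps disappear.

With a different curve, the same comparison strengthens their second theorem and removes its free parameter (Theorem \ref{thm:two}).

\paragraph{Organization}
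Sections \ref{sec:related} and \ref{sec:defs} cover earlier work and notation. We state the guarantees in Section \ref{sec:guarantees}, deduce the original theorems in Section \ref{sec:comparison}, and give the proofs in Section \ref{sec:proofs}.

\subsection{Related Work}
\label{sec:related}
The parameters below are defined in Section \ref{sec:defs}.

\paragraph{Submodular Cover with an Exact Oracle}
Accounting for each greedy step by its price per unit of coverage is the classical approach to weighted set cover \citep{chvatal1979}. For additive costs and submodular $f$, \citet{wolsey1982} obtained the ratio $1+\ln(\alpha/\beta)$ by linear programming duality. He also proved the ratio $1+\ln(\tau/r)$, where $r$ is the benefit still missing before the last step. Our two theorems are versions of these bounds with oracle error and submodular costs. The curvature factor $\rho$ and the charging argument for submodular costs come from \citet{wan2010}.

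\paragraph{Submodular Cover with Inexact Choices}
The closest work is \citet{crawford2019}, and we know of no other proof of their theorems. It is well known that nearly greedy choices lose only a corresponding factor in the ratio. This principle underlies the threshold algorithm of \citet{soma2015}, and \citet[Corollaries 2.3 and 3.2]{gupta2020} use it by appeal to Wolsey's analysis. Step (a) of our proof shows that the choices made with $F$ are nearly greedy for $f$. Steps (b) and (c) then replace the duality and charging analyses. They also apply directly to runs that stop short of $\tau$, as runs with $F$ may.

\paragraph{Area Arguments}
We borrow the idea of fitting a histogram of greedy prices inside a region determined by the optimum from \citet{feige2004}, who used it for min sum set cover. \citet{azar2011} used histograms for submodular ranking. The single hyperbola in our proof of Theorem \ref{thm:two} is the textbook harmonic sum in geometric form. The point of our proof of Theorem \ref{thm:one} is to use a sum of truncated hyperbolas, one for each optimal element. We have not seen the $\ln(\alpha/\beta)$ bound derived in this way.

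\subsection{Definitions}
\label{sec:defs}
We keep the notation of \citet{crawford2019}.

\paragraph{$\epsilon$-Approximate}
We call $F:2^S\to\mathbb{R}_{\geq0}$ $\epsilon$-approximate to $f$ when $|F(X)-f(X)|\leq\epsilon$ for every $X\subseteq S$. The truncations $f_\tau=\min\{f,\tau\}$ and $F_\tau=\min\{F,\tau\}$ then also differ by at most $\epsilon$.

\paragraph{Greedy Algorithm}
We analyze Algorithm \ref{alg:greedy}, with ties broken arbitrarily. The test $A\neq S$ only makes explicit that the algorithm stops when there is nothing left to add.

\begin{algorithm}[ht]
\caption{\texttt{greedy}$(F,c,\tau)$}
\label{alg:greedy}
\begin{algorithmic}
\STATE $A\gets\emptyset$
\WHILE{$F(A)<\tau$ and $A\neq S$}
  \STATE add to $A$ an element $x\in S\setminus A$ that maximizes $\Delta F_\tau(A,x)/c(\{x\})$
\ENDWHILE
\RETURN $A$
\end{algorithmic}
\end{algorithm}

\paragraph{Notation}
Write $c(x)$ for $c(\{x\})$, and let $c_{min}$ and $c_{max}$ be the smallest and largest of these values. The largest singleton benefit and the curvature of $c$ are
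\[
  \alpha=\max_{x\in S}f(\{x\}),
  \qquad
  \rho=\max_{\emptyset\neq X\subseteq S}\frac{\sum_{x\in X}c(x)}{c(X)}\ \geq 1 .
\]
Let $x_1,\dots,x_k$ be the elements chosen by the algorithm, in order, and let $A_i=\{x_1,\dots,x_i\}$. If $k=0$ then $c(A)=0$, so in all cost bounds we assume $k\geq1$. Set
\[
  g_i=\Delta f_\tau(A_{i-1},x_i),\qquad \mu=\min_{1\leq i\leq k}g_i .
\]
When $\mu>0$, let $\beta$ be the smallest positive value of $\Delta f_\tau(A_i,x)$ over $0\leq i\leq k$ and $x\in S$, and let
\[
  \eta=\frac{4\epsilon\,c_{max}}{c_{min}\,\mu}.
\]

\paragraph{Two Standard Facts}
First, $\Delta f_\tau(X,x)=\min\{\Delta f(X,x),\,\tau-f_\tau(X)\}$. Hence $f_\tau$ is monotone submodular and its marginal gains are at most $\alpha$. In particular, $\beta\leq\alpha$. Second, adding the elements of $Y$ one at a time shows that every monotone submodular $g$ satisfies
\begin{equation}
  g(Y)-g(X)\ \leq\ g(X\cup Y)-g(X)\ \leq\ \sum_{y\in Y}\Delta g(X,y).
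  \label{eq:sub}
\end{equation}
In particular, $c(A)\leq\sum_i c(x_i)$.

\section{Approximation Results}

\subsection{Approximation Guarantees of the Greedy Algorithm}
\label{sec:guarantees}

\begin{theorem}
\label{thm:one}
Let $A^*$ be an optimal solution of an instance of SCSC, let $F$ be $\epsilon$-approximate to $f$, and let $A$ be the output of Algorithm \ref{alg:greedy}. Then $f(A)\geq\tau-\epsilon$. If $\mu>0$, then
\[
  c(A)\ \leq\ (1+\eta)\,\rho\left(1+\ln\frac{\alpha}{\beta}\right)c(A^*).
\]
\end{theorem}

\paragraph{Discussion of Theorem \ref{thm:one}}
For an exact oracle and additive costs, this is Wolsey's ratio $1+\ln(\alpha/\beta)$. As \citet{crawford2019} point out, $\beta$ may be too small to estimate from $F$, so a bound without it is also useful.

\begin{theorem}
\label{thm:two}
In the setting of Theorem \ref{thm:one}, if $\mu>0$, then
\[
  c(A)\ \leq\ (1+\eta)\,\rho\left(1+\ln\frac{\tau}{\mu}\right)c(A^*).
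\]
\end{theorem}

\paragraph{Discussion of Theorem \ref{thm:two}}
This ratio depends on $f$ only through $\mu$. The run itself supplies the estimate $\mu\geq\min_i\Delta F_\tau(A_{i-1},x_i)-2\epsilon$.

\subsection{Comparison with the Original Guarantees}
\label{sec:comparison}

\begin{corollary}[Theorems 1 and 2 of \citealp{crawford2019}]
In the setting of Theorem \ref{thm:one}, $f(A)\geq\tau-\epsilon$. If $\mu>4\epsilon c_{max}\rho/c_{min}$, then
\[
  c(A)\ \leq\ \frac{\rho}{1-\frac{4\epsilon c_{max}\rho}{c_{min}\mu}}
  \left(2+\ln\frac{\alpha}{\beta}\right)c(A^*),
\]
and, for every $\gamma$ with $0<\gamma<1-\frac{4\epsilon c_{max}\rho}{c_{min}\mu}$,
\[
  c(A)\ \leq\ \frac{\rho}{1-\frac{4\epsilon c_{max}\rho}{c_{min}\mu}-\gamma}
  \left(2+\ln\frac{n\alpha\rho}{\gamma\mu}\right)c(A^*).
\]
\end{corollary}

\begin{proof}
The hypothesis says that $\mu>0$ and $\rho\eta<1$. Then $1+\eta\leq1+\rho\eta\leq1/(1-\rho\eta)$, so Theorem \ref{thm:one} gives the first bound. Also $\tau\leq f(S)\leq n\alpha\leq n\alpha\rho/\gamma$, so Theorem \ref{thm:two} gives the second.
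\end{proof}

\subsection{Proofs of Theorems \ref{thm:one} and \ref{thm:two}}
\label{sec:proofs}

\paragraph{Proof of Theorem \ref{thm:one}}
At termination $F(A)\geq\tau$ or $A=S$, and in both cases $f(A)\geq\tau-\epsilon$. Now let $\mu>0$. Define the missing benefit and the discounted price by
\[
  r_i=\tau-f_\tau(A_i)\quad(0\leq i\leq k),
  \qquad
  p_i=\frac{c(x_i)}{(1+\eta)\,g_i}\quad(1\leq i\leq k).
\]
Since $r_{i-1}-r_i=g_i>0$ and $r_k\geq0$, the rectangles
\[
  R_i=(0,p_i]\times(r_i,r_{i-1}]
\]
are disjoint subsets of the positive quadrant, and $R_i$ has area $c(x_i)/(1+\eta)$.

\paragraph{(a) No element offers a price below $p_i$.}
The marginal gains of $f_\tau$ and $F_\tau$ differ by at most $2\epsilon$. So for $y\notin A_{i-1}$, the choice of $x_i$ gives
\[
  \frac{\Delta f_\tau(A_{i-1},y)}{c(y)}
  \ \leq\ \frac{\Delta F_\tau(A_{i-1},x_i)}{c(x_i)}+\frac{2\epsilon}{c_{min}}
  \ \leq\ \frac{g_i}{c(x_i)}+\frac{4\epsilon}{c_{min}}
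  \ \leq\ \frac{1}{p_i},
\]
where the last step uses $4\epsilon/c_{min}=\eta\mu/c_{max}\leq\eta g_i/c(x_i)$. Elements of $A_{i-1}$ have gain zero. Hence
\begin{equation}
  \Delta f_\tau(A_{i-1},y)\ \leq\ c(y)/t
  \qquad\text{for all } y\in S \text{ and } 0<t\leq p_i .
  \label{eq:price}
\end{equation}

\paragraph{(b) The rectangles lie under one curve.}
For $y\in A^*$, let
\[
  h_y(t)=
  \begin{cases}
    \min\{\alpha,\ c(y)/t\} & \text{if } 0<t\leq c(y)/\beta,\\
    0 & \text{if } t>c(y)/\beta.
  \end{cases}
\]
Fix $i$ and $0<t\leq p_i$. If the gain $\Delta f_\tau(A_{i-1},y)$ is nonzero, then it lies in $[\beta,\alpha]$, and \eqref{eq:price} shows that it is at most $c(y)/t$, which forces $t\leq c(y)/\beta$. Zero or not, the gain is therefore at most $h_y(t)$. As $f_\tau(A^*)=\tau$, inequality \eqref{eq:sub} yields
\begin{equation}
  r_{i-1}\ \leq\ \sum_{y\in A^*}\Delta f_\tau(A_{i-1},y)\ \leq\ \sum_{y\in A^*}h_y(t).
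  \label{eq:curve}
\end{equation}
Thus every $R_i$ lies under the graph of $\sum_{y\in A^*}h_y$.

\paragraph{(c) Compare areas.}
We have
\[
  \int_0^\infty h_y(t)\,dt
  =\int_0^{c(y)/\alpha}\alpha\,dt+\int_{c(y)/\alpha}^{c(y)/\beta}\frac{c(y)}{t}\,dt
  =c(y)\left(1+\ln\frac{\alpha}{\beta}\right).
\]
Since the rectangles are disjoint,
\[
  \frac{c(A)}{1+\eta}
  \ \leq\ \sum_{i=1}^k\operatorname{area}(R_i)
  \ \leq\ \left(1+\ln\frac{\alpha}{\beta}\right)\sum_{y\in A^*}c(y)
  \ \leq\ \rho\left(1+\ln\frac{\alpha}{\beta}\right)c(A^*).
  \tag*{$\square$}
\]

\paragraph{Proof of Theorem \ref{thm:two}}
Keep the same rectangles, and let $C=\sum_{y\in A^*}c(y)\leq\rho\,c(A^*)$. For $0<t\leq p_i$, the first inequality in \eqref{eq:curve} and inequality \eqref{eq:price} give $r_{i-1}\leq C/t$. Also $\mu\leq g_i\leq r_{i-1}\leq\tau$, and so $t\leq C/\mu$. Hence every $R_i$ lies under the graph of $\min\{\tau,C/t\}$ on $(0,C/\mu]$, and
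\[
  \frac{c(A)}{1+\eta}
  \ \leq\ \int_0^{C/\mu}\min\{\tau,\,C/t\}\,dt
  \ =\ C\left(1+\ln\frac{\tau}{\mu}\right)
  \ \leq\ \rho\left(1+\ln\frac{\tau}{\mu}\right)c(A^*).
  \tag*{$\square$}
\]

\end{document}
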